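# Change Point Localization in Gaussian Regression with Short Segments: A $p^{5/6}$ Law for Jumps of Comparable Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that locate changes in a regression usually need segments long enough to fit it. For $\mathfrak s$-sparse coefficients in dimension $p$ and $n$ observations, the variance projection method of Wang, Zhao, Lin and Willett (2021) needs a spacing $\Delta$ of order at least $\mathfrak s\log(pn)$. We determine how far this can be lowered.

We assume Gaussian covariates with unknown, well-conditioned covariance, jump sizes that may vary by a fixed factor of at least 3, and Gaussian noise at most of the order of the jumps. The norm of the coefficients is unrestricted. We work in the range $\Delta\le\mathfrak s/150$, $n\gtrsim\mathfrak s\log(ep/\mathfrak s)$ and $L:=\log(n/\Delta)\lesssim\mathfrak s$.

For $\mathfrak s=p$, the number of change-points can be recovered if and only if $\Delta\gtrsim p^{5/6}L^{1/6}$, and the minimax localization error is then of order $(p/\Delta)^5L$. For $\mathfrak s\ge p^{1/2+\epsilon}$ and $n$ polynomial in $p$, the critical spacing is $\mathfrak s^{2/3}p^{1/6}$ up to logarithmic factors. The lower bounds hold even without noise, and the upper bounds are attained in polynomial time. If $\mathfrak s=p$ and the jumps are independent isotropic Gaussian vectors, the critical spacing for localization becomes $p^{2/3}L^{1/3}$ and the error becomes $(p/\Delta)^2L$.

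## 1 Introduction

In a mean change-point problem, the level of the signal has no bearing on how hard a jump is to find. In regression, any part of the coefficient vector that has not been learned acts as noise. When segments are short and changes are frequent, the changes themselves prevent this learning. We study the resulting limits in the following model.

**Model 1.** For $1\le t\le n$ we observe $(x_t,y_t)$, where
$$y_t=x_t^\top\beta_t+\varepsilon_t .$$
The $x_t\sim N(0,\Sigma)$ in $\mathbb R^p$ and the $\varepsilon_t\sim N(0,\sigma^2)$ are all independent, and $\sigma\ge0$. There are integers $0=\eta_0<\eta_1<\dots<\eta_{K+1}=n$ such that $\beta_t$ is constant on each $(\eta_{k-1},\eta_k]$. The jumps are $\delta_k=\beta_{\eta_k+1}-\beta_{\eta_k}$, with sizes $\kappa_k=\|\delta_k\|_2$.

**Notation.** Intervals consist of integers. We write KL and TV for Kullback–Leibler divergence and total variation distance, $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. Constants $c,C$ may change between occurrences. They depend only on the constants $c_x,C_x$ and $A$ introduced below.

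**Assumption 1.**

**a.** [Design] The eigenvalues of $\Sigma$ lie in $[c_x,C_x]$, where $0<c_x\le1\le C_x$.

**b.** [Coefficients] $\|\beta_t\|_0\le\mathfrak s$ and $\|\beta_t\|_2^2\le\mathfrak N$ for all $t$.

**c.** [Changes] Every segment has length at least $\Delta$, and $\kappa\le\kappa_k\le\bar\kappa$ for all $k$.

This is the setting of Wang, Zhao, Lin and Willett (2021), henceforth WZLW. They take $\sigma$ and $\bar\kappa$ to be constants and bound the entries of $\beta_t$, so that $\mathfrak N$ can be of order $\mathfrak s$. Their algorithm VPWBS estimates the direction $u$ of a jump and scans the scalar series $u^\top x_ty_t$. If $\Delta\kappa^2\gg\mathfrak s\log(pn)$, it locates $\eta_k$ to within $C(\mathfrak N+1)\log(n)/\kappa_k^2$. They present the upper bound $\bar\kappa$ as a technical condition.

Later methods that fit each segment (Rinaldo et al., 2021; Xu et al., 2024) also need $\Delta\kappa^2\gtrsim\mathfrak s\log p$. The detection lower bound of Rinaldo et al. is stated for spacings of order at least $\mathfrak s^2$, so it does not cover short segments. Gao and Wang (2022) eliminate dense coefficients by sketching, which takes more than $p$ observations around each change.

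Cho, Kley and Li (2025) scan $x_ty_t$ without fitting, under a condition that scales with $\sigma^2+\mathfrak N$. For a single dense change, Cho and Li (2025) obtain the condition $\Delta\kappa^2\gtrsim(\sigma^2+\mathfrak N)\sqrt{p\log\log n}$, and a lower bound in that normalization. Thus, for jumps of constant size, the known sufficient spacings are $\mathfrak s$ and $\mathfrak N\sqrt p$, up to logarithms. When the norm is large, neither is below $\mathfrak s$.

We study spacings below $\mathfrak s$. Put $L=\log(n/\Delta)$, and let $C_0$ be a sufficiently large constant.

**Assumption 2.** $\ 3\kappa\le\bar\kappa\le\sqrt{\mathfrak N}$, $\ \Delta\le\mathfrak s/150$, $\ n\ge30\Delta$ and $C_0L\le\mathfrak s\le p$.

**Key quantities.** Let $\mathcal P$ be the set of laws in Model 1 that satisfy Assumption 1. The minimax localization error $r^*$ is the least positive integer $r$ for which some estimator satisfies
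$$\inf_{P\in\mathcal P}P\Big(\widehat K=K,\ \max_k|\widehat\eta_k-\eta_k|\le r\Big)\ge\frac34 .$$
If there is no such $r$, then $r^*=\infty$. The critical spacing is the order of $\Delta$ at which $r^*$ falls below a small multiple of $\Delta$.

For a window length $W$, define
$$V(W)=\begin{cases}\sigma^2+\min\{\mathfrak N,\ \bar\kappa^2W^2/\Delta^2\},& n\ge W,\\ \sigma^2+\mathfrak N,& n<W.\end{cases}$$
We use $W_-=\mathfrak s/10$ and $W_+=\lceil C_0\,\mathfrak s\log(ep/\mathfrak s)\rceil$, and write $V_\pm=V(W_\pm)$.

**Our contributions.** Under Assumption 2, Theorem 1 shows that $K$ cannot be recovered when $\Delta\kappa^2\le cV_-\sqrt{p+\mathfrak sL}$. Theorem 2 gives a polynomial-time method that succeeds when $\Delta\kappa^2\ge CV_+\sqrt{pL}$. In the latter case,
$$c\,\frac{V_-^2\,(p+\mathfrak sL)}{\Delta\kappa^4}\ \le\ r^*\ \le\ C\,\frac{V_+^2\,pL}{\Delta\kappa^4}.$$

Because $V_\pm$ depend on $\Delta$, these conditions produce exponents that, to our knowledge, have not appeared before. Suppose that $\sigma\lesssim\kappa\asymp\bar\kappa$, the norm is unrestricted, $n\ge W_+$, and $n$ is polynomial in $p$. For $\mathfrak s\ge p^{1/2+\epsilon}$, the spacing required by WZLW can then be lowered to $\mathfrak s^{2/3}p^{1/6}$ and no further, up to logarithms. Theorem 4 treats jumps in random directions. For $\mathfrak s=p$ the bounds match up to constants, as Table 1 shows.

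| Coefficient sequence | Critical spacing | Error $r^*$ above it |
|---|---|---|
| Norm of the order of one jump | $(pL)^{1/2}$ | $(p/\Delta)\,L$ |
| Any norm, isotropic Gaussian jumps | $(p^2L)^{1/3}$ | $(p/\Delta)^2L$ |
| Any norm, arbitrary jumps of comparable size | $(p^5L)^{1/6}$ | $(p/\Delta)^5L$ |
| Any norm, no upper bound on the jumps | larger than $p/150$ | not studied here |

*Table 1: Orders of magnitude for $\mathfrak s=p$, $\sigma\lesssim\kappa$ and $n\ge3W_+$, under Assumption 2.*

Section 2 explains the mechanism and states the lower bound. Section 3 gives the algorithm, Section 4 treats random jumps, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Accumulated Jumps and the Lower Bound

### 2.1 How bounded jumps create noise

This subsection is informal. Take $\mathfrak s=p$, unit jumps and $\sigma=0$.

On a window of $cp$ observations, the responses generated by a random dense vector contain a white noise component, even when the design is known. Its variance is comparable to the squared norm of the vector. The window has room for about $p/\Delta$ jumps. If they all point the same way, they build a vector of norm about $p/\Delta$. Further jumps can remove it before enough data have arrived to learn it. This creates noise of variance $V\asymp(p/\Delta)^2$.

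A dense unit jump is detectable in such noise only if $\Delta\gtrsim V\sqrt p$. Solving for $\Delta$ gives $\Delta\gtrsim p^{5/6}$.

Above this level, the direction of the jump can be estimated with squared correlation about $\Delta/(Vp)$. Projecting on the estimate gives a scalar series with noise variance $V$ and squared jump $\Delta/(Vp)$. The localization error is therefore about $V^2p/\Delta\asymp(p/\Delta)^5$.

### 2.2 The lower bound

**Theorem 1.** *Suppose Assumption 2 holds. For a sufficiently small absolute constant $c>0$, put*
$$r_-=c\,\frac{V_-^2\,(p+\mathfrak sL)}{\Delta\kappa^4}.$$

**a.** *If $r_-\ge\Delta$, every estimator has $P(\widehat K=K)<3/4$ for some $P\in\mathcal P$.*

**b.** *In all cases, $r^*\ge r_-/4$.*

*Both statements remain true on the subclass with $\Sigma=I_p$ and $\|\beta_t\|_\infty^2\le C\mathfrak N\log(np)/\mathfrak s$.*

If $\bar\kappa=\sqrt{\mathfrak N}$ or $n<\mathfrak s/10$, then $V_-=\sigma^2+\mathfrak N$, and no method avoids the norm of the coefficients. Avoiding it therefore requires both a bound on the jumps and a sample of length at least of order $\mathfrak s$. In particular, the bound $\bar\kappa$ affects the minimax answer once segments are short.

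**Remark.** Random coefficients have been used to imitate noise in lower bounds for regression testing; see Ingster, Tsybakov and Verzelen (2010). The factor $p/(\Delta\kappa^4)$ also occurs in dating a dense mean break (Wang and Shao, 2023). Lemma A.2 below studies increments of information in the sample size, a device used by Reeves and Pfister (2019).

## 3 Variance Projection of Pooled Residuals

We keep the projection and sample splitting of WZLW and make two changes. First, we subtract a pilot fit computed on a window of length $W_+$, although that window may contain many change-points. Second, we project on an unregularized difference of local averages.

The pilot is the $\ell_1$ estimator of Candès, Romberg and Tao (2006). Its error is a lag error of the kind familiar in adaptive filtering (Widrow et al., 1976). The projection is a split-sample form of a quadratic statistic, as in Kim and Ramdas (2024). Cho and Li (2025) use a related statistic without a pilot.

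Put $w=3\lfloor\Delta/30\rfloor$ and $B_i=((i-1)w,iw]$. For $3\le i\le\lfloor n/w\rfloor-2$, let
$$H_i=B_{i-1}\cup B_i\cup B_{i+1},\qquad R_i=B_{i-2}\cup H_i\cup B_{i+2}.$$
Let $\mathcal T_0,\mathcal T_1,\mathcal T_2$ be the residue classes of time modulo 3.

**Algorithm 1** (Pooled residual projection).

**INPUT:** the data, the class parameters, a constant $C_1$ and a threshold $\tau$.

**Stage 1: pilot.** If $V_+=\sigma^2+\mathfrak N$, set every $b_i=0$. Otherwise choose an interval $I_i$ of length $W_+$ with $R_i\subset I_i\subset(0,n]$, and let $b_i$ minimize $\|b\|_1$ subject to
$$\sum_{t\in I_i\cap\mathcal T_0}(y_t-x_t^\top b)^2\le C_1W_+V_+ .$$
Set $b_i=0$ if the constraint is infeasible.

**Stage 2: projection.** Let $D_i$ be the average of $x_t(y_t-x_t^\top b_i)$ over $B_{i+2}\cap\mathcal T_1$ minus its average over $B_{i-2}\cap\mathcal T_1$. Put $u_i=D_i/\|D_i\|_2$, or any unit vector if $D_i=0$. Define the scores
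$$f_i(t)=u_i^\top x_t\,(y_t-x_t^\top b_i),\qquad t\in R_i\cap\mathcal T_2 .$$

**Stage 3: scan.** Let $\bar f_{i,j}$ be the average of $f_i$ over $B_j\cap\mathcal T_2$. Flag $i$ if $\bar f_{i,i+1}-\bar f_{i,i-1}>\tau$. For each maximal run of consecutive flagged indices, take its first index $i$ and minimize over $\ell\in H_i$ the sum
$$\sum_{t\in H_i\cap\mathcal T_2,\ t\le\ell}\Big\{f_i(t)-\tfrac12\big(\bar f_{i,i-2}+\bar f_{i,i+2}\big)\Big\}.$$

**OUTPUT:** one minimizer for each run.

The cost is $O(n/\Delta)$ convex programs and $O(np)$ further operations. The covariance $\Sigma$ is neither known nor estimated.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Take $C_1$ sufficiently large, and $\tau=C_\tau\sqrt{V_+L/\Delta}$ with $C_\tau$ sufficiently large. There is a constant $C$ such that, if*
$$\Delta\kappa^2\ge CV_+\sqrt{pL},\tag{1}$$
*then with probability at least $1-\Delta/n$, Algorithm 1 returns $\widehat K=K$ points satisfying*
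$$|\widehat\eta_k-\eta_k|\le C\,\frac{V_+^2\,pL}{\Delta\kappa_k^4}\qquad\text{for all }k.$$

When (1) is tight, the proof uses a correlation of only about $(L/p)^{1/4}$ between $u_i$ and $\Sigma\delta_k$. Projection thus remains useful well below the level of directional accuracy required by WZLW.

**Corollary 3.** *Suppose Assumption 2 holds, $\sigma\le A\kappa$, $\bar\kappa\le A\kappa$, $\mathfrak N\ge\bar\kappa^2\mathfrak s^{1/3}$, $n\ge W_+$, and $\mathfrak s$ exceeds a sufficiently large constant. Put*
$$\Delta_-=\mathfrak s^{2/3}(p+\mathfrak sL)^{1/6},\qquad \Delta_+=\{\mathfrak s\log(ep/\mathfrak s)\}^{2/3}(pL)^{1/6}.$$
*If $\Delta\le c\Delta_-$, no estimator recovers $K$ with probability $3/4$ throughout $\mathcal P$. If $\Delta\ge C\Delta_+$, then*
$$c\,\Delta_-^6/\Delta^5\le r^*\le C\,\Delta_+^6/\Delta^5 .$$
*For $\mathfrak s=p$, both $\Delta_-$ and $\Delta_+$ are of order $p^{5/6}L^{1/6}$.*

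*Proof.* We have $V_+\le C\kappa^2W_+^2/\Delta^2$, so Theorem 2 gives the upper bound. Also $V_-\ge c\kappa^2\min\{\mathfrak s^{1/3},\mathfrak s^2/\Delta^2\}$.

If $\Delta\ge\mathfrak s^{5/6}$, then $r_-\ge c\Delta_-^6/\Delta^5$, and Theorem 1 gives the remaining claims. If $\Delta<\mathfrak s^{5/6}$, then $r_-/\Delta\ge cL\ge(c/6)\log\mathfrak s\ge1$, and Theorem 1a applies. ∎

The hard instances lie in the class of WZLW. To see this, take $\mathfrak N=\bar\kappa^2\mathfrak s^{1/3}$, with $\bar\kappa$ constant and $n,p$ polynomial in $\mathfrak s$. The last sentence of Theorem 1 then gives $\|\beta_t\|_\infty\to0$.

**An illustrative example.** Let $\mathfrak s=p$, $n=p^2$ and $\Delta=\lfloor p^{0.9}\rfloor$, with jumps and noise of constant size. A segment may then contain far fewer observations than there are nonzero coefficients. Nevertheless, all change-points can be located to within $C\sqrt p\log p$, however large the coefficients are. No estimator improves on this order.

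## 4 Jumps in Random Directions

The construction behind Theorem 1 aligns many jumps and places a short-lived perturbation among them. Accumulation also matters when nothing is aligned.

**Model 2.** In Model 1, let $\Sigma$ satisfy Assumption 1a, let $\beta_1$ be arbitrary, and let the change-points be deterministic with spacing at least $\Delta$. The jumps $\delta_k$ are independent $N(0,\kappa^2I_p/p)$ vectors, independent of the covariates and noise.

Define $r^*_{\rm rand}$ like $r^*$, with the probability now including the jumps. Compute $W_+$ with $\mathfrak s=p$.

**Theorem 4.** *Suppose $\sigma\le A\kappa$, $\Delta\le p/150$, $n\ge3W_+$ and $p\ge C_0L$. Then*
$$r^*_{\rm rand}\ge c\min\{\Delta,\ (p/\Delta)^2L\}.$$
*If also $\Delta\ge Cp^{2/3}L^{1/3}$, a polynomial-time estimator has $\widehat K=K$ and $\max_k|\widehat\eta_k-\eta_k|\le C(p/\Delta)^2L$ with probability at least $1-\Delta/n$.*

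Two effects lower the exponent. Random jumps add in squared norm, so the noise they create has variance of order $\kappa^2p/\Delta$. In addition, each jump raises the residual variance of an earlier fit by about $\kappa^2$, so it is enough to scan squared residuals.

## 5 Discussion

For bounded jumps and short segments, the relevant noise level is set by how far the coefficients can move during the time needed to learn them. A fit that deliberately crosses many change-points reaches this level.

Some gaps remain. For $\mathfrak s\ll p$, our two bounds on the critical spacing differ by a factor of up to $\log^{2/3}(ep/\mathfrak s)\,L^{1/6}$. For $W_-\le n<W_+$, the levels $V_-$ and $V_+$ can be far apart. Our procedures take the class parameters as inputs, and we have not studied adaptation to them. The proofs use Gaussianity, and the constants are not tuned for practical use.

## Appendix A. Proofs Related to Theorem 1

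We use the following consequence of Davidson and Szarek (2001). If $X$ is an $m\times d$ standard Gaussian matrix and $m\le d/4$, then
$$P\big(XX^\top/d\succeq I_m/16\big)\ge1-e^{-d/32}.\tag{2}$$

**Proof of Theorem 1.** Fix an integer $1\le r\le\min\{\Delta,r_-\}$. We show that no estimator achieves both $\widehat K=K$ and error less than $r/2$ with probability $3/4$ throughout the class. For $r=\Delta$ we show the same for the event $\widehat K=K$ alone, which is part **a**.

Part **b** is trivial if $r_-<1$ and follows from part **a** if $r_-\ge\Delta$. Otherwise it follows by taking $r=\lfloor r_-\rfloor$.

Let $\Sigma=I_p$ and $d=\lfloor\mathfrak s/2\rfloor$, so that $W_-\le d/4$. Let $S_1$ be the first $d$ coordinates and $S_2$ the rest.

**Step 1: the background on $S_1$.** Cut time into cells of length $5\Delta$, and define an integer height $\phi(t)$ as follows.

If $n\ge W_-$, put
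$$J=\big\lfloor\min\{\sqrt{\mathfrak N}/\bar\kappa,\ W_-/(15\Delta)\}\big\rfloor\ge1 .$$
A period consists of $3J$ cells, with heights
$$1,2,\dots,J,\quad\underbrace{J,\dots,J}_{J\text{ cells}},\quad J-1,\dots,1,0 .$$
Place as many periods as fit, and give the remaining times height zero. Call the middle $J$ cells of each period *probe cells*.

If $n<W_-$, put $J=\lfloor\sqrt{\mathfrak N}/\bar\kappa\rfloor$. Treat $(0,n]$ as one period of constant height $J$, and let every complete cell be a probe cell.

In both cases a period has length at most $d/4$, and there are $M\ge n/(30\Delta)$ probe cells. For each period draw an independent $\omega\sim N(0,I_d/d)$, and set $\beta_{t,S_1}=0.8\,\bar\kappa\,\phi(t)\,\omega$.

**Step 2: the probes on $S_2$.** On the middle $3\Delta$ times of each probe cell, set $\beta_{t,S_2}=\xi_tg$. Here $\xi_t=\pm1$, and $g$ is drawn independently for each cell. Set $\beta_{t,S_2}=0$ elsewhere. We use one of two priors for $g$.

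- **(G)** On $d$ fixed coordinates of $S_2$, $g$ equals $1.2\kappa$ times an $N(0,I_d/d)$ vector. Its other entries vanish.
- **(S)** Take $d$ disjoint groups of $q=\lfloor(p-d)/d\rfloor$ coordinates of $S_2$, so that $dq\ge p/4$. In each group independently, one uniformly chosen coordinate gets the value $\pm a$ with a uniform sign, where $a=1.2\kappa/\sqrt d$. All other entries vanish.

The *baseline* sign pattern is $+$ for $\Delta$ times and then $-$ for $2\Delta$ times. The *delayed* pattern switches after $\Delta+r$ times instead. The *extra* pattern is $+,-,+$ on three pieces of length $\Delta$. It has one more change-point than the baseline, and we use it for part **a**, where $r=\Delta$. Either alternative differs from the baseline at exactly $r$ times.

Hypothesis 0 uses the baseline in every probe cell. Hypothesis $m$, for $1\le m\le M$, uses the alternative in cell $m$ only.

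**Step 3: membership in the class.** All spacings are at least $\Delta$, and $\|\beta_t\|_0\le2d\le\mathfrak s$.

Except with probability $C(n/\Delta)e^{-cd}\le0.01$, every $N(0,I_d/d)$ vector above has norm in $[0.9,1.1]$. On that event, background jumps have size in $[0.72\bar\kappa,0.88\bar\kappa]$ and probe jumps have size in $[1.08\kappa,2.64\kappa]$. The two kinds occur at different times, so all jump sizes lie in $[\kappa,\bar\kappa]$. Moreover,
$$\|\beta_t\|_2^2\le(0.88J\bar\kappa)^2+(1.32\kappa)^2\le J^2\bar\kappa^2\le\mathfrak N .$$

Except with a further probability $0.01$, all entries of the Gaussian vectors are at most $C\sqrt{\log(np)/d}$ in absolute value. This gives the stated bound on $\|\beta_t\|_\infty$.

**Step 4: the background contains white noise.** Let $\mathcal G$ be the event that the $S_1$-design of every period satisfies the matrix inequality in (2). Then $P(\mathcal G)\ge0.99$.

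Given that design, the vector $(x_{t,S_1}^\top\beta_{t,S_1}+\varepsilon_t)_{t\le n}$ is centered Gaussian. On $\mathcal G$ its covariance satisfies
$$\Omega\succeq\operatorname{diag}\{\sigma^2+0.04\,\bar\kappa^2\phi(t)^2\}\succeq V_0\Pi,\qquad V_0:=\sigma^2+0.04\,\bar\kappa^2J^2,$$
where $\Pi$ is the coordinate projection on the times that carry a probe. Note that $V_0\ge cV_-$ and $V_0\ge0.36\kappa^2$.

Consider the reduced experiment in which, at those times, we observe $x_{t,S_2}$ and
$$\xi_tx_{t,S_2}^\top g+\sqrt{V_0}\,Z_t,\qquad Z_t\ \text{i.i.d. }N(0,1).\tag{3}$$
From it we can simulate the full data: draw the missing covariates and add an $N(0,\Omega-V_0\Pi)$ vector to the responses. This does not use the hypothesis and is exact on $\mathcal G$.

Let $P_m$ be the law of the reduced data under hypothesis $m$, averaged over the prior. An estimator with success probability $3/4$ on the class would give one with success probability at least $0.72$ under every $P_m$. Success under hypothesis 0 is incompatible with success under any other hypothesis. We would therefore have
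$$\mathrm{TV}(P_0,P_1)\ge0.44\qquad\text{and}\qquad\mathrm{TV}\Big(P_0,\frac1M\sum_{m=1}^MP_m\Big)\ge0.44 .\tag{4}$$

**Step 5: contradiction.** Let $C_2$ be a large absolute constant.

Suppose first that $\mathfrak sL\le C_2p$, and use prior (S). Put $N=3\Delta$ and $\rho=a^2/(V_0+a^2)$. Then $\rho\le4/d$, so $N\rho\le1$. Lemma A.2 gives
$$\mathrm{TV}(P_0,P_1)^2\le C\,\frac{rNd\rho^2}{q}\le C\,\frac{r\Delta\kappa^4}{pV_0^2}.$$
Since $r\le r_-$, this contradicts (4) if the constant in $r_-$ is small enough.

Suppose next that $\mathfrak sL>C_2p$. Then $L>C_2$, so $M$ is large and $\log M\ge L/2$. Use prior (G). Given the covariates, the responses (3) in one cell are centered Gaussian with covariance
$$V_0I+1.44\,\kappa^2\,(\xi_t\xi_{t'}G_{tt'})_{t,t'},$$
where $G=XX^\top/d$ is formed from the $d$ active columns.

Changing $r$ signs leaves the diagonal unchanged and alters at most $6r\Delta$ other entries. For these, $EG_{tt'}^2=1/d$. Lemma A.1 with $D=V_0I$ gives
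$$\mathrm{KL}(P_1\|P_0)\le C\,\frac{r\Delta\kappa^4}{dV_0^2}\le\frac{\log M}{20},$$
again if the constant in $r_-$ is small enough. Lemma A.3 now contradicts (4). ∎

### A.1 Additional Technical Lemmas

**Lemma A.1.** *If $\Omega_0,\Omega_1\succeq D\succ0$, then*
$$\mathrm{KL}\big(N(\mu_1,\Omega_1)\,\|\,N(\mu_0,\Omega_0)\big)\le\tfrac12\|D^{-1/2}(\Omega_1-\Omega_0)D^{-1/2}\|_F^2+\tfrac12\|D^{-1/2}(\mu_1-\mu_0)\|_2^2 .$$

*Proof.* The contribution of the means is bounded using $\Omega_0^{-1}\preceq D^{-1}$. Put $F=\Omega_1-\Omega_0$. The contribution of the covariances is at most the symmetrized divergence of the centered laws, which equals $\frac12\operatorname{tr}(F\Omega_0^{-1}F\Omega_1^{-1})$. Replacing each inverse in turn by $D^{-1}$ can only increase this trace. ∎

**Lemma A.2.** *Let $g$ have prior (S), and observe $N\ge3$ samples of (3). Suppose $\rho=a^2/(V_0+a^2)\le1/N$. If two sign patterns differ at $r$ times, the corresponding laws satisfy $\mathrm{TV}^2\le CrNd\rho^2/q$.*

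*Proof.* **Step 1: a common reference law.** Define $Q$ as follows. The $N-r$ samples on which the patterns agree have their common marginal law. Independently of them, the other $r$ samples are i.i.d. from $N(0,I)\otimes N(0,V_0+da^2)$.

Let $P$ be the law under either pattern. To compute $\mathrm{KL}(P\|Q)$ we may absorb the signs into the covariates. Let $\mathcal D_l$ denote $l$ samples and $(x,y)$ a further one. Since $\|g\|_2^2=da^2$ is constant, the marginal laws of $x$ and of $y$ given $\mathcal D_l$ are $N(0,I)$ and $N(0,V_0+da^2)$. The chain rule therefore gives
$$\mathrm{KL}(P\|Q)=\sum_{l=N-r}^{N-1}I(x;y\mid\mathcal D_l).\tag{5}$$

**Step 2: reduction to one group.** If $U$ is independent of the pair $(S,T)$, then
$$I(U;Y\mid S)\le I(U;Y,T\mid S)=I(U;Y\mid S,T).\tag{6}$$
Write $x^{(i)}$ and $g^{(i)}$ for the parts in group $i$. Coordinates outside the groups play no role. The chain rule and (6) give
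$$I(x;y\mid\mathcal D_l)\le\sum_{i=1}^dI\big(x^{(i)};y\mid x^{(-i)},g^{(-i)},\mathcal D_l\big)=d\,\iota_l,$$
where $\iota_l$ is the value of $I(x;y\mid\mathcal D_l)$ in the model with a single group. The equality holds because the other groups' contributions can be subtracted from every response, and what remains is independent of those groups.

**Step 3: one group.** By (6), $\iota_l$ is nondecreasing in $l$. As in (5), $\sum_{l<2N}\iota_l$ is the divergence of $2N$ samples from the corresponding product law. It is at most their chi-square divergence $\chi^2$. Hence $\iota_l\le\chi^2/N$ for $l\le N$.

By Mehler's formula, a standard Gaussian pair with correlation $\varrho$ has likelihood ratio $\sum_j\varrho^jh_j(x)h_j(y)$ with respect to independence, where the $h_j$ are the orthonormal Hermite polynomials. Here $\varrho=\pm\sqrt\rho$. Two such ratios have inner product $1$ if they involve different coordinates, and $(1\mp\rho)^{-1}$ if they involve the same one. Thus
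$$\chi^2=\frac1q\left\{\frac{(1-\rho)^{-2N}+(1+\rho)^{-2N}}2-1\right\}\le\frac{CN^2\rho^2}q,$$
by Taylor's theorem and $\rho\le1/N\le1/3$.

It follows that $\mathrm{KL}(P\|Q)\le CrNd\rho^2/q$ for both patterns. Pinsker's inequality and the triangle inequality finish the proof. ∎

**Lemma A.3.** *Let $P_0=\mu^{\otimes M}$ with $M\ge2$, and let $P_m$ be obtained by replacing the $m$-th factor by $\mu'$. Then*
$$\mathrm{TV}\Big(P_0,\frac1M\sum_mP_m\Big)\le\frac{2\{\mathrm{KL}(\mu'\|\mu)+1\}}{\log M}+M^{-1/4}.$$

*Proof.* Assume the divergence is finite. Put $\Lambda=d\mu'/d\mu$ and $\alpha=\mu'(\Lambda>\sqrt M)$. Since $E_{\mu'}(\log\Lambda)_-\le1/e$, Markov's inequality gives $\alpha\le2\{\mathrm{KL}(\mu'\|\mu)+1\}/\log M$.

Under $\mu$, the variable $\Lambda\mathbf 1\{\Lambda\le\sqrt M\}$ has mean $1-\alpha$ and variance at most $\sqrt M$. The average of $M$ independent copies of $\Lambda$ is therefore within $M^{-1/4}+2\alpha$ of $1$ in $L^1(P_0)$. The total variation distance is half of that $L^1$ distance. ∎

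## Appendix B. Proofs Related to Theorem 2

Call an event *negligible* if its probability is at most $e^{-C_3L}$, for a large absolute constant $C_3$. Each upper-bound proof excludes $O((n/\Delta)^2)$ negligible events. Since $L\ge\log30$, their union has probability at most $\Delta/n$.

We use two standard facts; see Vershynin (2018).

**(F1)** A product of two centered Gaussian variables has $\psi_1$ norm at most $C$ times the product of their standard deviations. A centered variable $Z$ with $\|Z\|_{\psi_1}\le\nu$ satisfies $Ee^{\lambda Z}\le e^{C\lambda^2\nu^2}$ for $|\lambda|\le c/\nu$. Hence an average of $m\ge L$ independent such variables is at most $C\nu\sqrt{L/m}$ in absolute value, outside a negligible event.

**(F2)** Let $X$ have $m\ge C\mathfrak s\log(ep/\mathfrak s)$ independent $N(0,\Sigma)$ rows. With probability at least $1-e^{-cm}$, we have $\|Xh\|_2^2\ge cm\|h\|_2^2$ for all $h$ with $\|h\|_1\le2\sqrt{\mathfrak s}\|h\|_2$. This follows from Gordon (1988), because the unit vectors of this cone have Gaussian width at most $C\sqrt{\mathfrak s\log(ep/\mathfrak s)}$.

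**Proof of Theorem 2.** Write $V=V_+$. Since $V\ge\bar\kappa^2$ and $p\ge L$, condition (1) makes $\Delta$ a large multiple of $L$. In particular $\Delta/20\le w\le\Delta/10$, and each $R_i$ contains at most one change-point.

**Step 1: the pilot.** We claim that, outside negligible events,
$$v_{i,t}:=\sigma^2+(\beta_t-b_i)^\top\Sigma(\beta_t-b_i)\le CV\qquad\text{for all }t\in R_i.\tag{7}$$
This is immediate if $V=\sigma^2+\mathfrak N$.

Otherwise fix $t_0\in R_i$. For $t\in I_i$ we have $\|\beta_t-\beta_{t_0}\|_2\le2\bar\kappa W_+/\Delta$. The variables $y_t-x_t^\top\beta_{t_0}$ are therefore independent centered Gaussians with variances at most $CV$. For large $C_1$, the vector $\beta_{t_0}$ is feasible in Stage 1 outside a negligible event.

Put $h=b_i-\beta_{t_0}$, and let $X$ be the design on $I_i\cap\mathcal T_0$. Since $\|b_i\|_1\le\|\beta_{t_0}\|_1$ and $\beta_{t_0}$ is $\mathfrak s$-sparse, we have $\|h\|_1\le2\sqrt{\mathfrak s}\|h\|_2$. Since both vectors are feasible, $\|Xh\|_2^2\le4C_1W_+V$. Now (F2) gives $\|h\|_2^2\le CV$. Within $R_i$ the coefficients move by at most $\bar\kappa\le\sqrt V$, which proves (7).

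**Step 2: the direction.** Condition on the $\mathcal T_0$ data, assume (7), and suppose $\eta_k\in H_i$. Then $D_i$ has mean $\theta=\Sigma\delta_k$, with $c_x\kappa_k\le\|\theta\|_2\le C_x\sqrt V$. By (F1) and (1), outside a negligible event,
$$D_i^\top\theta\ge\|\theta\|_2^2-C\|\theta\|_2\sqrt{VL/\Delta}\ge\|\theta\|_2^2/2 .$$
Lemma B.1 and $\Delta\le p$ give $\|D_i\|_2\le C\sqrt{Vp/\Delta}$. Hence
$$u_i^\top\Sigma\delta_k\ge\gamma_k:=c\,\kappa_k^2\sqrt{\Delta/(Vp)} .$$

**Step 3: the scan.** Condition also on the $\mathcal T_1$ data. For each $i$ the scores are independent, with means $u_i^\top\Sigma(\beta_t-b_i)$. By (7), their centered $\psi_1$ norms are at most $\nu=C\sqrt V$.

We have $\gamma_k\le\nu$, and (1) gives $\gamma_k\ge4\tau$. Lemma B.2 yields $\widehat K=K$, with errors at most $C\nu^2L/\gamma_k^2\le CV^2pL/(\Delta\kappa_k^4)$. ∎

### B.1 Additional Technical Lemmas

**Lemma B.1.** *Consider $m\ge L$ observations with a common coefficient vector $\beta$, and suppose $p\ge L$. Fix $b$, and put $\theta=\Sigma(\beta-b)$ and $v=\sigma^2+(\beta-b)^\top\Sigma(\beta-b)$. Outside a negligible event, the average of $x_t(y_t-x_t^\top b)$ is within $C\sqrt{vp/m}$ of $\theta$ in Euclidean norm.*

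*Proof.* The case $v=0$ is trivial. Put $e_t=y_t-x_t^\top b$. Gaussian conditioning gives $x_t=\theta e_t/v+x_t'$, where $x_t'$ is independent of $e_t$ and has covariance at most $C_xI_p$. Thus
$$x_te_t-\theta=\theta\,(e_t^2/v-1)+e_tx_t' .$$

Since $\|\theta\|_2^2\le C_xv$, the average of the first term has norm at most $C\sqrt{vL/m}$ by (F1). Given the $e_t$, the average of the second term is centered Gaussian with covariance at most $C_xm^{-2}\sum_te_t^2\,I_p$. Outside a negligible event $\sum_te_t^2\le Cmv$, and a chi-square tail bound then shows that its squared norm is at most $Cv(p+L)/m$. ∎

**Lemma B.2.** *Suppose that, for each $i$, the scores $f_i(t)$ are independent, have centered $\psi_1$ norms at most $\nu$, and have constant mean within each segment. Suppose that whenever $\eta_k\in H_i$, this mean increases at $\eta_k$ by at least $\gamma_k$. Assume*
$$\Delta\ge CL,\qquad\tau\ge C\nu\sqrt{L/\Delta},\qquad4\tau\le\gamma_k\le\nu .$$
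*Then, outside $O(n/\Delta)$ negligible events, Stage 3 returns $K$ points with $|\widehat\eta_k-\eta_k|\le C\nu^2L/\gamma_k^2$.*

*Proof.* By (F1), we may assume that every $\bar f_{i,j}$ is within $\tau/2$ of its mean. Then $i$ can be flagged only if $H_i$ contains a change-point. If $\eta_k\in B_l$, then $l$ is flagged, and $\eta_k$ can cause flags only at $l-1,l,l+1$. The blocks containing distinct change-points have indices at least 10 apart. Runs therefore correspond one-to-one with change-points.

Let $i$ start the run of $\eta_k$. The blocks $B_{i-2}$ and $B_{i+2}$ lie on opposite sides of $\eta_k$. So the centering constant in Stage 3 is within $\tau/2$ of the midpoint of the two means. It lies at least $\gamma_k/4$ above the earlier mean and at least $\gamma_k/4$ below the later one.

Let $S_j$ be the sum of the first $j$ scores after $\eta_k$, each centered at its mean. For $\lambda=c\gamma_k/\nu^2$ with $c$ small, (F1) shows that $\exp(-\lambda S_j-\lambda j\gamma_k/8)$ is a supermartingale. The maximal inequality gives
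$$P\big(S_j\le-j\gamma_k/4\text{ for some }j\ge j_0\big)\le\exp(-cj_0\gamma_k^2/\nu^2).$$
This is negligible for $j_0=\lceil C\nu^2L/\gamma_k^2\rceil$.

Apply this bound and its mirror image for all three possible values of $i$. The objective at any $\ell$ with $|\ell-\eta_k|\ge3j_0$ then exceeds its value at $\eta_k$. ∎

## Appendix C. Proofs Related to Theorem 4

**Proof of the lower bound.**

**Step 1: the hypotheses.** Take $\Sigma=I_p$ and $\beta_1=0$. Put $J=\lfloor p/(24\Delta)\rfloor$, $m=3J$ and $T=\lfloor(n-\Delta)/(2m\Delta)\rfloor$. The baseline has change-points at $2\Delta,4\Delta,\dots,2Tm\Delta$. Group its segments, except the last, into $T$ periods of $m$ segments numbered $0,\dots,m-1$. A period has length at most $p/4$.

Fix an integer $1\le r\le\Delta$. An alternative selects a period and an index $j_0\in[J,2J-1]$, and delays the change between segments $j_0$ and $j_0+1$ by $r$. There are $M=TJ\ge n/(24\Delta)>6$ alternatives.

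Reveal the coefficients of segment 0 in every period, and those of the last segment. Condition the design on the event that $G=XX^\top/p\succeq I/16$ in every period. By (2), this event has probability at least $0.99$. The joint law of the design and the revealed vectors does not depend on the hypothesis.

**Step 2: the divergence.** Given the revealed vectors, the periods are independent. In the selected period, let $\Theta\sim N(0,m\kappa^2I_p/p)$ be the total increment. The coefficients of segments $1,\dots,m-1$ form a Gaussian bridge. Their means increase by $\Theta/m$ per segment, and their covariances are $\Gamma(j,j')I_p/p$, where
$$\Gamma(j,j')=\kappa^2j(m-j')/m\qquad\text{for }j\le j' .$$
Given also the design, the responses in these segments have covariance entries $\Gamma(j(t),j(t'))G_{tt'}+\sigma^2\mathbf 1\{t=t'\}$, where $j(t)$ is the segment containing $t$.

Let $\mathcal R$ be the set of $r$ times that change segment. Put $d_t=2m\kappa^2/9$ on $\mathcal R$ and $d_t=\Gamma(j(t),j(t))$ elsewhere. Under either hypothesis, $d_t\le\Gamma(j(t),j(t))$. The Schur product theorem, applied to $G-I/16$, shows that both covariance matrices dominate $D=\operatorname{diag}(d_t)/16$.

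Let $F_{tt'}$ be the change in $\Gamma(j(t),j(t'))$ between the two hypotheses. It vanishes unless $t$ or $t'$ is in $\mathcal R$. For $t\in\mathcal R$ and $t'\notin\mathcal R$ in segment $j$,
$$|F_{tt'}|=\begin{cases}\kappa^2j/m,&j\le j_0,\\ \kappa^2(m-j)/m,&j>j_0.\end{cases}$$
If both times are in $\mathcal R$, then $|F_{tt'}|\le\kappa^2$. Since $m/3\le j_0<2m/3$, every case gives $F_{tt'}^2/(d_td_{t'})\le C/m^2$. Also $E\sum_{t'}G_{tt'}^2\le C$ for each $t$.

The means of the responses differ only on $\mathcal R$, by $x_t^\top\Theta/m$. This has second moment at most $C\kappa^2/m$. By Lemma A.1, each alternative therefore has divergence at most $Cr/m^2$ from the baseline.

**Step 3: conclusion.** Take $r=\lfloor\min\{\Delta,cm^2L\}\rfloor$; if this is zero, there is nothing to prove. For small $c$, the divergences are at most $0.3\log M$. By Fano's inequality, the alternative can be identified with average probability at most $0.3+\log2/\log M<0.7$.

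An estimator with $\widehat K=K$ and error below $r/2$ identifies the alternative. If it succeeded with probability $3/4$, it would still succeed with probability at least $0.74$ after our conditioning. Hence $r^*_{\rm rand}\ge r/2$. ∎

**Proof of the upper bound.**

**Step 1: the estimator.** Let $I_i$ be the interval of length $W_+$ immediately to the left of $R_i$. If that does not fit, use the one immediately to the right, which fits because $n\ge3W_+$. Let $b_i$ be the least squares fit on $I_i\cap\mathcal T_0$.

Run Stage 3 on the scores $f_i(t)=\pm(y_t-x_t^\top b_i)^2$, with the plus sign for a left window and the minus sign for a right window. Use $\tau=C_\tau V\sqrt{L/\Delta}$, where $V=\kappa^2p/\Delta$.

**Step 2: the noise level.** Outside $O((n/\Delta)^2)$ negligible events, every sum of $j$ consecutive jumps has squared norm in $[j\kappa^2/2,2j\kappa^2]$. The coefficients then vary by at most $C\sqrt V$ over $I_i\cup R_i$.

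Fix $t_0\in R_i$, and put $e_t=y_t-x_t^\top\beta_{t_0}$ on $I_i\cap\mathcal T_0$. Given the jumps, $\|e\|_2^2\le CW_+V$ outside a negligible event. Least squares satisfies $\|X(b_i-\beta_{t_0})\|_2\le\|e\|_2$, so (F2) with $\mathfrak s=p$ gives (7). Given the jumps and the $\mathcal T_0$ data, the scores thus have means $\pm v_{i,t}$ and centered $\psi_1$ norms at most $\nu=CV$.

**Step 3: the jump in the scores.** Suppose $\eta_k\in H_i$. Put $h=\beta_{\eta_k}-b_i$ for a left window and $h=\beta_{\eta_k+1}-b_i$ for a right window. Least squares is translation equivariant, so $h$ depends only on the design, the noise and jumps other than $\delta_k$. It is therefore independent of $\delta_k$.

At $\eta_k$ the mean of the score increases by $\delta_k^\top\Sigma\delta_k\pm2\delta_k^\top\Sigma h$. Outside negligible events, this is at least
$$c_x\kappa^2/2-C\kappa\|h\|_2\sqrt{L/p}\ \ge\ c_x\kappa^2/2-C\kappa^2\sqrt{L/\Delta}\ \ge\ c_x\kappa^2/4 .$$

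The assumption $\Delta\ge Cp^{2/3}L^{1/3}$ gives the conditions of Lemma B.2 with $\gamma_k=c_x\kappa^2/4$. Hence $\widehat K=K$, and every error is at most $CV^2L/\kappa^4=C(p/\Delta)^2L$. ∎
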